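\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SPOC}{\mathrm{SPOC}}
\newcommand{\MMS}{\mathtt{MMS}}
\newcommand{\USW}{\mathtt{USW}}
\newcommand{\NSW}{\mathtt{NSW}}
\newcommand{\maxUSW}{\mathtt{maxUSW}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{Truthful Mechanisms for Dichotomous Preferences\\ over Item Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
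\maketitle

\begin{abstract}
We ask whether fairness is compatible with truthfulness when agents have binary submodular preferences over disjoint complementary bundles, and items may be left unallocated. When all complementary bundles have size exactly $k$, we give a deterministic strategyproof mechanism that offers each agent $i$ a utility of at least $\floor{\frac{\MMS_i+1}{k+1}}$, where $\MMS_i$ is her maximin share. This mechanism solves NP-hard subproblems. Its ratio is nearly optimal: for prime powers $k$, no ratio above $\frac1k$ is possible even without incentive constraints. For $k\ge2$, no deterministic strategyproof mechanism combines Pareto optimality with a positive ratio.

We also give two polynomial-time randomized mechanisms that are weakly group strategyproof and envy-free in expectation. The first allows bundles of any size up to $k$, and always offers agent $i$ at least $\floor{\frac{\MMS_i}{5k}}$. The second requires bundles of size exactly $k$ and always returns an EF-X allocation. It approximates the optimal utilitarian welfare (in expectation), and the maximin shares and Nash welfare (up to one unit of utility per agent), within a factor of $5k^2+1$. Both rely on a rounding theorem that writes a fractional base of a matroid, with small conflict weight at every element, exactly as a lottery over conflict-free bases.
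\end{abstract}

\section{Introduction}
We study incentives in fair allocation with complementary items. Our model is the class of binary \emph{submodular preferences over complements} ($\SPOC$), introduced by Pyne, Viswanathan, Yang and Zick~\cite{PVYZ}. A binary $\SPOC_k$ agent has a list of disjoint bundles of size at most $k$ and a matroid on that list. Her utility is the rank of the bundles that she receives in full. When all listed bundles have size exactly $k$, Pyne et al.\ compute an EF-X allocation that has a $\frac1{k+1}$ fraction of the optimal welfare and gives agent $i$ at least $\frac{\MMS_i-k}{k+1+1/n}$. Their algorithms take valuations as given, whereas in applications such as course allocation the agents report them.

\paragraph{Reporting substitutes.}
For $k=1$ the valuations are matroid rank functions. A central attraction of this class is that one deterministic mechanism is strategyproof, maximizes welfare, is EF-X, and gives each agent half of her maximin share~\cite{BEF}.

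\paragraph{Reporting complements.}
For $k\ge2$ there are new ways to gain from lying. Suppose that students need a lecture seat together with a lab seat. A student may hide one of her options so that her request blocks a competitor, which frees the competitor's \emph{other} seat for her. She may also request pairs that she does not want and recombine their seats into pairs that she does want.

This leads to our question: which guarantees for $\SPOC$ agents survive when the mechanism must be truthful?

\subsection{Our contribution}
Our results come in two parts, on deterministic and on randomized mechanisms (see Table~\ref{tab:results}). Throughout, $k$ is public and, as in~\cite{BEF}, items may be left unallocated. Following~\cite{PVYZ}, we call an agent \emph{purely complementary} if all her listed bundles have size exactly $k$.

We first show that the positive result for $k=1$ does not extend as it stands. For every $k\ge2$, a deterministic strategyproof and Pareto optimal mechanism must sometimes give utility $0$ to an agent with an arbitrarily large maximin share (Theorem~\ref{thm:po}). Without Pareto optimality, however, truthfulness costs almost nothing in terms of the maximin share. For purely complementary agents, Algorithm~\ref{alg:det} is strategyproof and gives each agent at least $\floor{\frac{\MMS_i+1}{k+1}}$ (Theorem~\ref{thm:det}). This is at least the bound of~\cite{PVYZ}, and the ratio is within a factor $1+\frac1k$ of the best possible when $k$ is a prime power (Proposition~\ref{prop:mms}). The mechanism raises utilities in turns, and lets each agent keep only what she gained before her presence first changed someone else's outcome. It solves NP-hard subproblems, and we claim no envy or welfare guarantee for it.

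Randomization gives us polynomial time and envy guarantees. Our main tool is a rounding theorem (Theorem~\ref{thm:round}). It turns any fractional allocation that uses at most $\frac1{5k}$ of each item into a lottery with the same marginals, in which every agent's utility is always her fractional utility rounded up or down. Exact marginals preserve incentives, and the control on utilities preserves fairness in every outcome.

Rounding an equal division gives a truthful mechanism for \emph{all} binary $\SPOC_k$ agents, whose maximin share ratio $\frac1{5k}$ is optimal up to a constant factor (Theorem~\ref{thm:equal}). For purely complementary agents, rounding a leximin solution gives a truthful mechanism that is always EF-X and approximates the maximin share, utilitarian welfare and Nash welfare at once (Theorem~\ref{thm:leximin}). Its factor $5k^2+1$ has the same order as the Nash welfare factor in~\cite{PVYZ}. For the other two objectives it is weaker than their non-truthful guarantee by a factor of order $k$.

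\begin{table}[t]
\centering\small
\caption{Our mechanisms for binary $\SPOC_k$ agents, where $\rho=5k^2+1$. Both randomized mechanisms are weakly group strategyproof and envy-free in expectation.}
\label{tab:results}
\begin{tabularx}{\textwidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Mechanism} & \textbf{Bundle size} & \textbf{Time} & \textbf{Guarantees}\\
\midrule
Deterministic & exactly $k$ & exponential & Strategyproof; $v_i(X_i)\ge\floor{(\MMS_i+1)/(k+1)}$\\[2pt]
Randomized & at most $k$ & polynomial & Always $v_i(X_i)\ge\floor{\MMS_i/(5k)}$\\[2pt]
Randomized & exactly $k$ & polynomial & Always EF-X, $(\rho,1)$-approximate Nash welfare and $v_i(X_i)\ge\floor{\MMS_i/\rho}$; expected welfare at least $\maxUSW/\rho$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related work}
Truthful and fair mechanisms are known for binary additive valuations~\cite{HPPS} and matroid rank valuations~\cite{BEF,BV,VZ}. For two general additive agents, deterministic truthful mechanisms that allocate every item give no constant fraction of the maximin share~\cite{ABCM}. For additive agents, truthfulness in expectation allows an ex-post fraction of $\Omega(1/\log n)$~\cite{BFM}, recently improved to a constant~\cite{MTW}. These results do not cover complements.

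Algorithm~\ref{alg:det} raises utilities in the same order as Yankee Swap~\cite{VZ}. Withholding part of an agent's bundle to account for her effect on others is an idea of Cole, Gkatzelis and Goel~\cite{CGG}, who apply it to divisible goods. Parkes, Procaccia and Shah~\cite{PPS} prove impossibility results similar in spirit to Theorem~\ref{thm:po} for indivisible tasks with Leontief demands.

The good incentives of fractional leximin rules are well known~\cite{BM,DRF}. The closest work is the general framework of Kurokawa, Procaccia and Shah~\cite{KPS}, and Lemma~\ref{lem:gsp} adapts that line of argument. Their fairness guarantees concern expected utilities; our task is to obtain fairness in every realized allocation as well. Obtaining truthfulness from equal division in expectation goes back at least to~\cite{MT}. Decomposing a scaled LP solution with the ellipsoid method is due to Carr and Vempala~\cite{CV}, and Lavi and Swamy~\cite{LS} introduced it to mechanism design.

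Our rounding theorem belongs to the theory of independent transversals~\cite{Haxell}. Aharoni and Berger~\cite{AB} give topological conditions for a matroid to have a conflict-free base, without control of marginals. Aharoni, Berger and Ziv~\cite{ABZ} obtain uniform marginals for partition matroids whose blocks have size $2\Delta$, where $\Delta$ is the maximum degree of the conflict graph. Graf, Harris and Haxell~\cite{GHH} give an efficient randomized algorithm for weighted transversals with blocks of size $(2+\varepsilon)\Delta$. Theorem~\ref{thm:round} has a worse constant, but handles arbitrary matroids with a deterministic algorithm.

\section{Preliminaries}
We write $[t]=\{1,\dots,t\}$, and use $+$ and $-$ for union and difference of sets. For a vector $x$ and a set $S$, let $x(S)=\sum_{e\in S}x_e$. There are agents $N=[n]$ and a set $G$ of $m$ items. An \emph{allocation} $X=(X_1,\dots,X_n)$ consists of disjoint subsets of $G$, which need not cover $G$.

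\paragraph{Valuations.}
A binary $\SPOC_k$ agent $i$ has a list $\mathcal L_i$ of disjoint nonempty sets of at most $k$ items, called her \emph{complements}, and a matroid on $\mathcal L_i$ with rank function $r_i$. Her valuation is $v_i(S)=r_i(\{C\in\mathcal L_i:C\subseteq S\})$. She is \emph{additive} if her whole list is independent. Algorithms receive the lists explicitly and the rank functions as oracles. Since complements are disjoint, $v_i$ is monotone and satisfies
\begin{enumerate}[label=(V\arabic*)]
\item deleting one item from a bundle lowers its value by at most $1$.
\end{enumerate}
If agent $i$ is purely complementary, then in addition
\begin{enumerate}[label=(V\arabic*),start=2]
\item $v_i(S)\le|S|/k$ for every bundle $S$;
\item for every integer $0\le t\le v_i(S)$, some subset of $S$ has size $kt$ and value $t$.
\end{enumerate}

We use the following criteria.
\begin{description}[wide]
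\item[Fairness:] $X$ is \emph{EF-X} if $v_i(X_i)\ge v_i(X_j-g)$ for all $i,j\in N$ and $g\in X_j$. The \emph{maximin share} $\MMS_i$ is the largest $\mu$ such that $G$ has a partition into $n$ bundles, each worth at least $\mu$ to agent $i$.
\item[Efficiency:] $X$ is \emph{Pareto optimal} if no allocation is better for some agent and worse for none. Let $\USW(X)=\sum_iv_i(X_i)$, with maximum $\maxUSW$, and let $\NSW(X)=(\prod_iv_i(X_i))^{1/n}$. As in~\cite{PVYZ}, $X$ is an \emph{$(\alpha,\beta)$-approximation} to the Nash welfare if $\alpha(\prod_i(v_i(X_i)+\beta))^{1/n}\ge\NSW(Y)$ for every allocation $Y$.
\item[Incentives:] A \emph{mechanism} for a class of valuations maps reports from that class to an allocation, or to a lottery over allocations. A deterministic mechanism is \emph{strategyproof} if no agent can increase her utility by misreporting, whatever the others report. A randomized mechanism is \emph{weakly group strategyproof in expectation} if no nonempty coalition can misreport so that every member's expected utility strictly increases. In particular, no single agent gains in expectation. It is \emph{envy-free in expectation} if $\Ex[v_i(X_i)]\ge\Ex[v_i(X_j)]$ for all $i,j$.
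\end{description}
An agent who lies evaluates the items she receives with her true valuation, so she is free to recombine them.

The following bound applies to all allocations, and is our benchmark for the maximin share.

\begin{proposition}\label{prop:mms}
Let $q\le k$ be a prime power and let $T\ge1$. There is an instance with $q$ purely complementary binary $\SPOC_k$ agents, each with maximin share $T$, in which every allocation gives some agent at most $T/q$.
\end{proposition}
\begin{proof}
Take $T$ disjoint affine planes of order $q$, whose points are items. The complements of agent $i$ are the $q$ lines of the $i$-th parallel class in each plane, each padded with $k-q$ new items. Her matroid allows one complement per plane. Placing one line of each plane in each bundle shows that $\MMS_i=T$. Lines from different classes of a plane meet, so each plane contributes at most $1$ to the total utility.
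\end{proof}
For $k\ge2$ one can always take $q>k/2$, and $q=(1-o(1))k$ as $k$ grows.

\section{Deterministic Mechanisms for Binary SPOC Agents}\label{sec:det}
We begin by showing that a deterministic strategyproof mechanism cannot be both fair and Pareto optimal.

\begin{theorem}\label{thm:po}
Let $k,n\ge2$, $T\ge1$ and $m\ge(2T-1)k^2$. For every deterministic, strategyproof and Pareto optimal mechanism for purely complementary binary $\SPOC_k$ agents, there is a profile in which some agent has maximin share $\floor{Tk/n}$, values another agent's bundle at $Tk$, and has utility $0$.
\end{theorem}
\begin{proof}
Form $2T-1$ disjoint $k\times k$ grids of items. Agents $3,\dots,n$ have empty lists, and agents $1$ and $2$ are additive. Suppose that agent $1$ lists the rows of one grid and agent $2$ lists its columns. Every row meets every column, so by Pareto optimality one of them gets $k$ and the other gets $0$. Call the former the winner of the grid. Some agent wins $T$ grids, and by symmetry we may assume that it is agent $1$. From now on we use only these $T$ grids.

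Fix one of them, $Q$, and let agent $2$ list the columns of $Q$. Let agent $1$ list the rows of $Q$ together with a set $F$ of rows of other grids. We show by induction on $|F|$ that agent $1$ gets $k+|F|$ and agent $2$ gets $0$. This holds for $F=\emptyset$. If $F\ne\emptyset$, agent $1$ could omit one row of $F$ and obtain at least $k+|F|-1>|F|$. By strategyproofness, she gets more than $|F|$ when truthful, so she holds a row of $Q$. Hence agent $2$ gets $0$, and Pareto optimality gives agent $1$ all her rows.

Now let agent $1$ list all $Tk$ rows and agent $2$ list all $Tk$ columns. Agent $2$ receives no column of any grid $Q$, since otherwise this report would be a profitable lie when her true list consists of the columns of $Q$. She therefore gets $0$, and by Pareto optimality agent $1$ receives all $T$ grids.
\end{proof}

\subsection{Approximating the Maximin Share}
\begin{theorem}\label{thm:det}
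For purely complementary binary $\SPOC_k$ agents, Algorithm~\ref{alg:det} is a deterministic strategyproof mechanism, and its output satisfies $v_i(X_i)\ge\floor{\frac{\MMS_i+1}{k+1}}$ for every $i\in N$.
\end{theorem}

A vector $d\in\mathbb Z_{\ge0}^N$ is \emph{feasible in} $H\subseteq G$ if some allocation $Y$ of items of $H$ has $v_j(Y_j)\ge d_j$ for all $j$. Lowering $d$ or enlarging $H$ preserves feasibility. Let $\one_j$ be the $j$-th unit vector.

For $J\subseteq N$, the procedure $\textsc{Fill}(J)$ starts from $d=0$. It goes through the steps $(t,j)$, for $t\in[\floor{m/k}]$ and $j\in N$, in lexicographic order. At step $(t,j)$, if $j\in J$ and $d+\one_j$ is feasible in $G$, it raises $d_j$ by $1$.

Simply implementing the result of $\textsc{Fill}(N)$ is not strategyproof. Let agent $1$ be additive over $\{g_1,g_2\}$, $\{g_3,g_4\}$ and $\{g_5,g_6\}$, and let agent $2$ want only $\{g_2,g_3\}$. The result is $(1,1)$, but it becomes $(2,0)$ if agent $1$ hides $\{g_5,g_6\}$.

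We therefore compare each agent's bundle with the run in which she is absent. Let $d^{-i}(t)$ be the vector held by $\textsc{Fill}(N-i)$ at step $(t,i)$, and let $d^{-i}(0)=0$. This vector is feasible in $G$, is nondecreasing in $t$, and has entries at most $t$. Define
\[
\mathcal M_i(t)=\{S\subseteq G:\ |S|=kt\text{ and }d^{-i}(t)\text{ is feasible in }G-S\}.
\]
The \emph{menu} of agent $i$ is $\mathcal M_i=\bigcup_{t=0}^{\floor{m/k}}\mathcal M_i(t)$. It does not depend on her report.

\begin{algorithm}[htbp]
\caption{Truncated Filling}\label{alg:det}
\begin{algorithmic}[1]
\STATE $d\gets$ the final vector of $\textsc{Fill}(N)$
\STATE Choose an allocation $Y$ with $v_j(Y_j)\ge d_j$ for all $j\in N$
\FOR{$i\in N$}
\STATE $t_i\gets$ the largest $t$ such that $v_i(S)=t$ for some $S\in\mathcal M_i(t)$
\STATE Choose $X_i\subseteq Y_i$ with $|X_i|=kt_i$ and $v_i(X_i)=t_i$
\ENDFOR
\RETURN $X$
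\end{algorithmic}
\end{algorithm}

Ties are broken by any fixed rule. The next lemma shows that the menus, although defined separately, can all be honored together.

\begin{lemma}\label{lem:menu}
The bundle $X_i$ in Algorithm~\ref{alg:det} exists and belongs to $\mathcal M_i$.
\end{lemma}
\begin{proof}
This is clear if $t_i=0$. Otherwise, the definition of $t_i$ shows that $d^*=d^{-i}(t_i)+t_i\one_i$ is feasible in $G$. We claim that, up to and including step $(t_i,i)$, the run $\textsc{Fill}(N)$ grants every raise of agent $i$ and treats every other agent as $\textsc{Fill}(N-i)$ does.

Suppose this holds before some step in that range. A raise of agent $i$, or a raise granted by $\textsc{Fill}(N-i)$, produces a vector that is at most $d^*$, so it is granted. A raise refused by $\textsc{Fill}(N-i)$ is infeasible even when agent $i$ demands nothing, so it is refused. This proves the claim.

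It follows that the final vector satisfies $d\ge d^*$. Thus $v_i(Y_i)\ge t_i$, and $X_i$ exists by (V3). The bundles $Y_j$ with $j\ne i$ show that $d^{-i}(t_i)$ is feasible in $G-X_i$, so $X_i\in\mathcal M_i(t_i)$.
\end{proof}

\begin{lemma}\label{lem:best}
Every $S\in\mathcal M_i$ satisfies $v_i(S)\le t_i$.
\end{lemma}
\begin{proof}
Let $S\in\mathcal M_i(t)$ and $s=v_i(S)$. By (V2), $s\le t$. By (V3), some $S'\subseteq S$ has size $ks$ and value $s$. Since $d^{-i}(s)\le d^{-i}(t)$ and $G-S'\supseteq G-S$, we have $S'\in\mathcal M_i(s)$. Hence $s\le t_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix the reports of all agents except $i$. By Lemma~\ref{lem:menu}, every report of agent $i$ gives her a bundle from the same menu $\mathcal M_i$. By Lemma~\ref{lem:best}, the truthful report gives her a best bundle in it. The mechanism is therefore strategyproof.

Let $t=\floor{\frac{\MMS_i+1}{k+1}}$. We may assume $t\ge1$, in which case $t\le\MMS_i\le\floor{m/k}$. By (V3), $d^{-i}(t)$ is feasible in some set $H$ of at most $kt(n-1)$ items. Some bundle $S$ of agent $i$'s maximin partition contains at most $kt-1$ items of $H$. By (V1),
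\[
v_i(S-H)\ge\MMS_i-kt+1\ge t.
\]
By (V3), $S-H$ has a subset of size $kt$ and value $t$. This subset avoids $H$, so it belongs to $\mathcal M_i(t)$, and $t_i\ge t$.
\end{proof}

Testing feasibility is NP-hard for $k\ge2$~\cite{PVYZ}, so we do not obtain a polynomial running time. On the other hand, the proof uses only monotonicity, integrality and (V1)--(V3). With $k=1$ these hold for binary XOS valuations, that is, $v(S)=\max\{|I|:I\subseteq S,\ I\in\mathcal F\}$ for a downward-closed family $\mathcal F$. For that class, Algorithm~\ref{alg:det} is strategyproof and gives each agent at least $\ceil{\MMS_i/2}$.

\section{Randomized Mechanisms for Binary SPOC Agents}\label{sec:rand}
We now turn to polynomial-time mechanisms. We first prove the rounding theorem, and then apply it to two fractional allocations.

\subsection{Rounding to Conflict-Free Bases}
Let $M$ be a matroid on a ground set $E$ with rank function $r$. The convex hull of its independent sets is $P(M)=\{x\ge0:x(S)\le r(S)\text{ for all }S\subseteq E\}$. The convex hull of its bases, the \emph{base polytope}, consists of the points of $P(M)$ with $x(E)=r(E)$~\cite{Edmonds}. Let $\Gamma$ be a simple graph on $E$, and let $\Gamma(e)$ be the set of neighbors of $e$. A set is \emph{conflict-free} if it contains no edge of $\Gamma$.

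\begin{theorem}\label{thm:round}
Let $x$ be a rational point of the base polytope of $M$ such that $x(\Gamma(e))\le\frac15$ for every $e\in E$. Then $x$ is a convex combination of indicator vectors of conflict-free bases. Given a rank oracle, such a combination can be computed in deterministic polynomial time.
\end{theorem}

The theorem follows from the next lemma by a standard duality argument, which is given in the appendix.

\begin{lemma}\label{lem:cost}
Under the assumptions of Theorem~\ref{thm:round}, for every $c\in\mathbb Q^E$ one can find in polynomial time a conflict-free base $B$ with $c(B)\le c\cdot x$.
\end{lemma}
\begin{proof}
Let $R=r(E)$; we may assume $R\ge1$. Delete all elements with $x_e=0$. This preserves the rank and removes all loops. Since $|B|=x(E)$ for every base $B$, we may shift and scale $c$ so that its entries are nonnegative integers.

To obtain a starting base, add a set $D$ of $R$ new elements, each with weight $x_f=0$, no neighbors, and cost $\Lambda=\floor{c\cdot x}+1$. Call $I\subseteq E+D$ independent if $|I|\le R$ and $I\cap E$ is independent in $M$. This defines a matroid whose base polytope contains $x$, and $D$ is a conflict-free base of it. Any base of cost at most $c\cdot x$ avoids $D$, and so is a base of $M$.

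We maintain a conflict-free base $B$ and a \emph{label} $h_f\ge0$ for each $f\in B$. Let $B_\theta=\{f\in B:h_f\le\theta\}$. For every element $e$, define
\[
\theta_e=\min\{\theta:B_\theta\text{ spans }e\},\qquad
\lambda_e=\max\{0,\theta_e-c_e\},\qquad
p_e=\sum_{e'\in\Gamma(e)}x_{e'}\lambda_{e'}.
\]
If $e\in B$ then $\theta_e=h_e$. Otherwise, $\theta_e$ is the largest label on the other elements of the unique circuit in $B+e$. Informally, $\lambda_e$ is the benefit of inserting $e$, and $p_e$ is the benefit that $e$ would block. We maintain the invariant
\begin{equation}\label{eq:inv}
h_f\ge c_f+2p_f\qquad\text{for all }f\in B,
\end{equation}
and measure progress by $\Psi=\sum_ex_e\lambda_e$. Call $e\in E$ \emph{good} if it has no neighbor in $B$ and $2p_e\le\frac9{10}\lambda_e$. We run Algorithm~\ref{alg:descent}. At the start, \eqref{eq:inv} holds and $\Psi\le R\Lambda$.

\begin{algorithm}[htbp]
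\caption{Label Descent}\label{alg:descent}
\begin{algorithmic}[1]
\STATE $B\gets D$, and $h_f\gets\Lambda$ for all $f\in D$
\WHILE{$c(B)>c\cdot x$}
\STATE Choose a good element $e$ that maximizes $x_e\lambda_e$, and set $\eta\gets c_e+\frac9{10}\lambda_e$
\IF{$e\notin B$}
\STATE Let $f\ne e$ be an element of largest label in the circuit of $B+e$
\STATE $B\gets B-f+e$
\ENDIF
\STATE $h_e\gets\eta$
\ENDWHILE
\RETURN $B$
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{A good element exists.}
The elements with $\theta_e\le\theta$ are spanned by $B_\theta$, so their total weight under $x$ is at most $|B_\theta|$. Therefore
\[
\sum_ex_e\theta_e=\int_0^\infty x(\{e:\theta_e>\theta\})\,d\theta\ \ge\ \int_0^\infty(R-|B_\theta|)\,d\theta=h(B).
\]
Together with \eqref{eq:inv}, this gives
\begin{equation}\label{eq:psi}
\Psi\ \ge\ h(B)-c\cdot x\ \ge\ 2p(B)+\bigl(c(B)-c\cdot x\bigr).
\end{equation}
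Suppose that $c(B)>c\cdot x$. Then $\Psi>0$, and the elements with a neighbor in $B$ contribute at most $p(B)\le\Psi/2$ to $\Psi$. The elements with $2p_e>\frac9{10}\lambda_e$ contribute at most
\[
\frac{20}9\sum_ex_ep_e=\frac{20}9\sum_{e'}x_{e'}\lambda_{e'}\,x(\Gamma(e'))\le\frac49\Psi.
\]
Hence good elements contribute at least $\Psi/18$, and the chosen element satisfies $x_e\lambda_e\ge\Psi/(18|E|)$. In particular $\lambda_e>0$, so $\eta<c_e+\lambda_e=\theta_e$.

\smallskip\noindent\textbf{The invariant is preserved.}
The new set $B$ is a base, and it is conflict-free because $e$ is good. We claim that the span of $B_\theta$ does not shrink, for any $\theta$. This is clear if $e$ was already in $B$, since we only lower its label. Otherwise $h_f=\theta_e>\eta$. For $\theta<h_f$, the set $B_\theta$ loses no element. For $\theta\ge h_f$, it contains the whole circuit except $e$, and it is replaced by $B_\theta-f+e$, which has the same span.

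Consequently, none of the values $\theta_{e'}$, $\lambda_{e'}$ and $p_{e'}$ increases. Thus \eqref{eq:inv} continues to hold for the unchanged labels, and it holds for $e$ because $e$ was good.

\smallskip\noindent\textbf{Running time.}
An iteration multiplies $\lambda_e$ by $\frac9{10}$, so it multiplies $\Psi$ by at most $1-\frac1{180|E|}$. Let $q$ be the least common denominator of the entries of $x$. While $c(B)>c\cdot x$, inequality \eqref{eq:psi} gives $\Psi\ge1/q$. The loop therefore ends after at most $1+180|E|\ln(qR\Lambda)$ iterations. After $s$ iterations, all labels are multiples of $10^{-s}$ in $[0,\Lambda]$, so all numbers have polynomial length.
\end{proof}

We now translate this to allocations. Let $P_i$ be the polytope of agent $i$'s matroid on $\mathcal L_i$. A \emph{fractional allocation} is a tuple $x=(x_1,\dots,x_n)$ with $x_i\in P_i$. Write $u_i(x)=\sum_{C\in\mathcal L_i}x_{i,C}$. The \emph{load} of agent $i$ on item $g$ is $x_{i,C}$ if $g\in C\in\mathcal L_i$, and is $0$ if none of her complements contains $g$. Let $P$ be the polytope of fractional allocations in which the total load on each item is at most $\frac1{5k}$.

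\begin{corollary}\label{cor:lottery}
For binary $\SPOC_k$ agents and rational $x\in P$, one can compute in polynomial time a lottery over allocations $X$ with the following property. Each $X_i$ is the union of an independent set of agent $i$'s complements, which contains each $C$ with probability $x_{i,C}$, and whose size is always $\floor{u_i(x)}$ or $\ceil{u_i(x)}$.
\end{corollary}
\begin{proof}
Add to agent $i$'s matroid a new element $b_i$ that lies in no circuit, give it weight $\ceil{u_i(x)}-u_i(x)$, and truncate the matroid to rank $\ceil{u_i(x)}$. The extended vector $x_i$ lies in the base polytope of the result. Let $M$ be the direct sum of these $n$ matroids. Join two complements of different agents in $\Gamma$ if they share an item. A complement has at most $k$ items, so its neighbors have total weight at most $\frac15$, and Theorem~\ref{thm:round} applies. Each base in the decomposition gives agent $i$ either $\ceil{u_i(x)}$ complements, or one fewer together with $b_i$. The latter occurs only if $b_i$ has positive weight, that is, if $u_i(x)$ is not an integer.
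\end{proof}

In this lottery $\Ex[v_i(X_i)]=u_i(x)$, and $\Pr[g\in X_i]$ equals agent $i$'s load on $g$. The next lemma bounds what an agent can gain by recombining items.

\begin{lemma}\label{lem:extract}
For every binary $\SPOC_k$ agent $i$ and every random bundle $S$, there is $z_i\in P_i$ such that $\sum_Cz_{i,C}=\Ex[v_i(S)]$, and $z_{i,C}\le\Pr[g\in S]$ whenever $g\in C$.
\end{lemma}
\begin{proof}
For each outcome of $S$, choose a largest independent set of agent $i$'s complements inside $S$. Let $z_i$ be the expectation of its indicator vector.
\end{proof}

\subsection{Approximating the Maximin Share in Polynomial Time}
\begin{theorem}\label{thm:equal}
For binary $\SPOC_k$ agents, there is a polynomial-time mechanism that is weakly group strategyproof and envy-free in expectation, and in which every outcome satisfies $v_i(X_i)\ge\floor{\frac{\MMS_i}{5k}}$ for all $i\in N$.
\end{theorem}
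\begin{proof}
For each agent $i$, let $x_i$ maximize $\sum_Cx_{i,C}$ over the points of $P_i$ whose coordinates are all at most $\frac1{5kn}$. This LP can be solved in polynomial time~\cite{GLS}; let $u_i$ be its value. Then $x\in P$, and we output the lottery of Corollary~\ref{cor:lottery}.

Whatever the reports, each bundle $X_j$ contains each item with probability at most $\frac1{5kn}$. By Lemma~\ref{lem:extract}, $\Ex[v_i(X_j)]\le u_i$ for all $i$ and $j$, where $v_i$ and $u_i$ refer to agent $i$'s true valuation. A truthful agent $i$ gets exactly $u_i$ in expectation. This proves the claims on incentives and envy.

A maximin partition of agent $i$ yields $n$ disjoint independent subsets of $\mathcal L_i$, each of size $\MMS_i$. Giving weight $\frac1{5kn}$ to each of their members defines a point of $P_i$, so $u_i\ge\MMS_i/(5k)$. Every outcome gives her at least $\floor{u_i}$.
\end{proof}

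\subsection{Computing Truthful, Fair and Approximately Efficient Allocations}
For the rest of this section, agents are purely complementary. A point $x\in P$ is \emph{leximin} if the vector of utilities $u_i(x)$, sorted in nondecreasing order, is lexicographically largest. A rational leximin point can be computed in polynomial time (see the appendix).

\begin{algorithm}[htbp]
\caption{Leximin Lottery}\label{alg:leximin}
\begin{algorithmic}[1]
\STATE Compute a leximin point $x$ of the polytope $P$ defined by the reports
\RETURN the lottery of Corollary~\ref{cor:lottery} for $x$
\end{algorithmic}
\end{algorithm}

Below, $x$ is the point chosen by Algorithm~\ref{alg:leximin}, $u_i=u_i(x)$, and $X$ is the random output. We start with a standard consequence of convexity.

\begin{lemma}\label{lem:maxmin}
If $z\in P$ and $u_i(z)>u_i$, then some agent $j$ has $u_j(z)<u_j\le u_i$.
\end{lemma}
\begin{proof}
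Suppose not, and let $J=\{j:u_j\le u_i\}$. For small $\varepsilon>0$, the agents of $J$ are still the $|J|$ poorest under $(1-\varepsilon)x+\varepsilon z\in P$. None of them loses, and agent $i$ gains. This contradicts the choice of $x$.
\end{proof}

\begin{lemma}\label{lem:gsp}
Algorithm~\ref{alg:leximin} is weakly group strategyproof in expectation.
\end{lemma}
\begin{proof}
Let $P$, $x$ and $u$ refer to the true profile. Suppose that a nonempty coalition $J$ misreports, and let $P'$, $x'$, $u'$ and $X'$ refer to the new reports. Let $w_j=\Ex[v_j(X'_j)]$ be agent $j$'s true expected utility, and assume for contradiction that $w_j>u_j$ for all $j\in J$. For $j\notin J$ we have $w_j=u'_j$. For $j\in J$, (V2) gives $w_j\le\Ex|X'_j|/k=u'_j$.

Each item is allocated in $X'$ with probability at most $\frac1{5k}$. Applying Lemma~\ref{lem:extract} to every agent's bundle therefore gives $z\in P$ with $u_j(z)=w_j$ for all $j$. Call $j$ a \emph{loser} if $w_j<u_j$. No loser is in $J$, and Lemma~\ref{lem:maxmin} shows that
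\begin{equation}\label{eq:loser}
\text{if }w_\ell>u_\ell,\text{ then some loser }j\text{ has }w_j<u_\ell.
\end{equation}
In particular a loser exists. Let $j$ be a loser with the smallest $w_j$. By \eqref{eq:loser}, every agent $\ell$ with $w_\ell>u_\ell$ satisfies
\begin{equation}\label{eq:winner}
u'_j=w_j<u_\ell<w_\ell\le u'_\ell.
\end{equation}

Define $y$ by $y_\ell=x_\ell$ for $\ell\notin J$ and $y_\ell=0$ for $\ell\in J$. Then $y\in P'$ and $u_j(y)=u_j>u'_j$. Lemma~\ref{lem:maxmin}, applied to $x'$ in $P'$, gives an agent $\ell$ with $u_\ell(y)<u'_\ell\le u'_j$. If $\ell\in J$, then $w_\ell>u_\ell$ by assumption. If $\ell\notin J$, then $w_\ell=u'_\ell>u_\ell(y)=u_\ell$. In both cases \eqref{eq:winner} gives $u'_j<u'_\ell$, a contradiction.
\end{proof}

For $s\ge0$, let $N(s)=\{j:u_j\le s\}$, and let $H(s)$ be the set of items on which the agents of $N(s)$ alone place a load of $\frac1{5k}$. These sets grow with $s$. Agent $j$'s loads sum to $ku_j$, so
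\begin{equation}\label{eq:H}
|H(s)|\le5k^2\sum_{j\in N(s)}u_j.
\end{equation}

\begin{lemma}\label{lem:blocked}
For every agent $i$, we have $v_i(G-H(u_i))\le\floor{u_i}$.
\end{lemma}
\begin{proof}
Otherwise agent $i$ has an independent set $I$ of more than $u_i$ complements that avoid $H(u_i)$. Define $z$ by $z_j=0$ for $j\notin N(u_i)$, $z_j=x_j$ for $j\in N(u_i)-i$, and $z_i=(1-\varepsilon)x_i+\varepsilon\one_I$, where $\one_I$ is the indicator vector of $I$. Under $x$, the agents of $N(u_i)$ place a load strictly below $\frac1{5k}$ on every item used by $I$. Hence $z\in P$ for small $\varepsilon>0$. Agent $i$ gains and nobody in $N(u_i)$ loses, contradicting Lemma~\ref{lem:maxmin}.
\end{proof}

\begin{lemma}\label{lem:efx}
Algorithm~\ref{alg:leximin} is envy-free in expectation, and all its outcomes are EF-X.
\end{lemma}
\begin{proof}
Fix agents $i$ and $j$. Recall that $\Ex[v_i(X_i)]=u_i$ and that $v_i(X_i)\ge\floor{u_i}$ in every outcome.
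\begin{description}[wide]
\item[Case 1: $u_j>u_i$.] Agent $j$ places no load on $H(u_i)$, so $X_j$ always avoids this set. By Lemma~\ref{lem:blocked}, $v_i(X_j)\le\floor{u_i}\le v_i(X_i)$ in every outcome.
\item[Case 2: $u_j\le u_i$.] By (V2), $\Ex[v_i(X_j)]\le\Ex|X_j|/k=u_j\le u_i$. In every outcome $|X_j|\le k\ceil{u_i}$. Hence, for all $g\in X_j$, (V2) gives $v_i(X_j-g)\le\ceil{u_i}-1\le v_i(X_i)$.\qedhere
\end{description}
\end{proof}

\begin{lemma}\label{lem:welfare}
Let $\rho=5k^2+1$. Then $\Ex[\USW(X)]\ge\maxUSW/\rho$. Moreover, every outcome is a $(\rho,1)$-approximation to the Nash welfare and satisfies $v_i(X_i)\ge\floor{\MMS_i/\rho}$ for all $i$.
\end{lemma}
\begin{proof}
By (V1) and Lemma~\ref{lem:blocked}, every bundle $S$ satisfies
\begin{equation}\label{eq:bundle}
v_i(S)\le u_i+|S\cap H(u_i)|.
\end{equation}
By \eqref{eq:H}, $|H(u_i)|\le5k^2nu_i$. Some bundle of agent $i$'s maximin partition therefore has at most $5k^2u_i$ items in $H(u_i)$. By \eqref{eq:bundle}, $\MMS_i\le\rho u_i$, which proves the maximin share bound.

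Let $Y$ be any allocation. Its bundles are disjoint, so \eqref{eq:H} and \eqref{eq:bundle} give, for every $s\ge0$,
\begin{equation}\label{eq:prefix}
\sum_{i\in N(s)}v_i(Y_i)\le\sum_{i\in N(s)}u_i+|H(s)|\le\rho\sum_{i\in N(s)}u_i.
\end{equation}
Taking $s=\max_iu_i$ proves the utilitarian bound.

The weights $1/(\floor{u_i}+1)$ are a nonincreasing function of $u_i$, so they form a nonnegative combination of the indicator vectors of the sets $N(s)$. The same combination of the inequalities \eqref{eq:prefix} yields
\[
\sum_{i\in N}\frac{v_i(Y_i)}{v_i(X_i)+1}\le\sum_{i\in N}\frac{v_i(Y_i)}{\floor{u_i}+1}\le\rho\sum_{i\in N}\frac{u_i}{\floor{u_i}+1}\le\rho n.
\]
By the AM--GM inequality, $\NSW(Y)\le\rho\,(\prod_i(v_i(X_i)+1))^{1/n}$.
\end{proof}

Combining Corollary~\ref{cor:lottery} with Lemmas~\ref{lem:gsp}, \ref{lem:efx} and~\ref{lem:welfare}, we obtain:

\begin{theorem}\label{thm:leximin}
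Let $\rho=5k^2+1$. For purely complementary binary $\SPOC_k$ agents, Algorithm~\ref{alg:leximin} runs in polynomial time, is weakly group strategyproof and envy-free in expectation, and has expected utilitarian welfare at least $\maxUSW/\rho$. Each of its outcomes is a (possibly partial) EF-X allocation that is a $(\rho,1)$-approximation to the Nash welfare and gives every agent $i$ at least $\floor{\MMS_i/\rho}$.
\end{theorem}

\section{Conclusions and Future Work}
Complements rule out deterministic mechanisms that are strategyproof, Pareto optimal and even approximately fair. Once items may be withheld, much of the theory for matroid rank valuations returns in approximate form. Purely complementary agents can be given nearly the best possible fraction of their maximin shares deterministically. Randomization allows EF-X and welfare guarantees that depend only on $k$.

Several questions remain open. We do not know whether a deterministic strategyproof mechanism can have a maximin share ratio that depends only on $k$ and also be EF-X, or run in polynomial time. It would be interesting to reduce the factor in Theorem~\ref{thm:leximin} to $O(k)$. Finally, Theorems~\ref{thm:det} and~\ref{thm:leximin} use (V2) to limit the gain from recombining items, so extending them to complements of different sizes appears to need another idea.

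\begin{thebibliography}{99}\small
\bibitem{AB} R.~Aharoni and E.~Berger. The intersection of a matroid and a simplicial complex. \emph{Transactions of the AMS}, 358, 2006.
\bibitem{ABZ} R.~Aharoni, E.~Berger and R.~Ziv. Independent systems of representatives in weighted graphs. \emph{Combinatorica}, 27, 2007.
\bibitem{ABCM} G.~Amanatidis, G.~Birmpas, G.~Christodoulou and E.~Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \emph{EC}, 2017.
\bibitem{BEF} M.~Babaioff, T.~Ezra and U.~Feige. Fair and truthful mechanisms for dichotomous valuations. In \emph{AAAI}, 2021.
\bibitem{BFM} M.~Babaioff, U.~Feige and N.~Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.
\bibitem{BV} S.~Barman and P.~Verma. Truthful and fair mechanisms for matroid-rank valuations. In \emph{AAAI}, 2022.
\bibitem{BM} A.~Bogomolnaia and H.~Moulin. Random matching under dichotomous preferences. \emph{Econometrica}, 72, 2004.
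\bibitem{CV} R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 20, 2002.
\bibitem{CGG} R.~Cole, V.~Gkatzelis and G.~Goel. Mechanism design for fair division: Allocating divisible items without payments. In \emph{EC}, 2013.
\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{DRF} A.~Ghodsi, M.~Zaharia, B.~Hindman, A.~Konwinski, S.~Shenker and I.~Stoica. Dominant resource fairness: Fair allocation of multiple resource types. In \emph{NSDI}, 2011.
\bibitem{GHH} A.~Graf, D.~G.~Harris and P.~Haxell. Algorithms for weighted independent transversals and strong colouring. \emph{ACM Transactions on Algorithms}, 18, 2022.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
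\bibitem{HPPS} D.~Halpern, A.~D.~Procaccia, A.~Psomas and N.~Shah. Fair division with binary valuations: One rule to rule them all. In \emph{WINE}, 2020.
\bibitem{Haxell} P.~Haxell. A condition for matchability in hypergraphs. \emph{Graphs and Combinatorics}, 11, 1995.
\bibitem{KPS} D.~Kurokawa, A.~D.~Procaccia and N.~Shah. Leximin allocations in the real world. \emph{ACM Transactions on Economics and Computation}, 6, 2018.
\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58, 2011.
\bibitem{MTW} M.~Ma, B.~Tao and F.~Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
\bibitem{MT} E.~Mossel and O.~Tamuz. Truthful fair division. In \emph{SAGT}, 2010.
\bibitem{PPS} D.~C.~Parkes, A.~D.~Procaccia and N.~Shah. Beyond dominant resource fairness: Extensions, limitations, and indivisibilities. \emph{ACM Transactions on Economics and Computation}, 3, 2015.
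\bibitem{PVYZ} S.~Pyne, V.~Viswanathan, W.~Yang and Y.~Zick. Fair allocation with dichotomous preferences over item complements. arXiv:2610.15801, 2026.
\bibitem{VZ} V.~Viswanathan and Y.~Zick. Yankee Swap: A fast and simple fair allocation mechanism for matroid rank valuations. In \emph{AAMAS}, 2023.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:rand}}
We use the following facts from~\cite{GLS}. Suppose that a polyhedron is defined by rational inequalities of polynomially bounded encoding length and has a polynomial-time separation oracle. Then the ellipsoid method decides in polynomial time whether it is empty. If it is nonempty and bounded, one can also optimize a linear function over it, or find its lexicographically largest vertex, in polynomial time. A matroid polytope has such a separation oracle, given a rank oracle.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
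Let $\mathcal B$ be the family of conflict-free bases, and consider
\[
Q=\{c\in\mathbb R^E:\ c(B)-c\cdot x\ge1\text{ for all }B\in\mathcal B\}.
\]
For every rational $c$, Lemma~\ref{lem:cost} finds a violated inequality. With this oracle, the ellipsoid method declares $Q$ empty after polynomially many calls. Let $\mathcal B'$ be the set of bases returned by these calls. The same run is valid for the polyhedron $Q'$ defined by the inequalities of $\mathcal B'$ alone, so $Q'$ is empty too.

If $x$ were outside the convex hull of the indicator vectors of $\mathcal B'$, a suitably scaled separating hyperplane would give a point of $Q'$. Hence $x$ lies in that convex hull, and an LP of polynomial size finds the coefficients.
\end{proof}

\paragraph{Computing a leximin point.}
A point of $P$ is leximin exactly when it lexicographically maximizes $(f_1,\dots,f_n)$, where $f_s$ is the sum of the $s$ smallest utilities. Consider the polytope of pairs $(y,x)$ such that $x\in P$ and
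\[
0\le y_s\le\sum_{i\in J}u_i(x)\qquad\text{for all }s\in[n]\text{ and all }J\subseteq N\text{ with }|J|=s.
\]
These inequalities can be separated by sorting the utilities. Those of $P$ can be separated by checking the $m$ loads and the $n$ matroid polytopes. The lexicographically largest vertex $(y,x)$ can therefore be found in polynomial time, and its second component is a rational leximin point.

\end{document}
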